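\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cJ}{\mathcal J}
\newcommand{\LT}{\mathcal L_{\rm TE}}
\newcommand{\LS}{\mathcal L_{\rm ST}}
\newcommand{\Lopt}{\mathcal L^\star_n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Weak-to-Strong Generalization without Early Stopping:\\
The Optimal Rate of Bootstrapping in Random Feature Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bootstrapping, a weak teacher supervises a stronger model, which supervises a still stronger one, and so on. We determine what this achieves in random feature networks when every generation is trained to convergence, without early stopping, a penalty, or true labels. An infinitely wide student trained in this way copies its teacher. A chain of growing widths improves on the teacher polynomially. We find the optimal error over all width schedules, up to logarithms, as a function of the number $n$ of generations. For ReLU features on the sphere and polynomially large $n$, it is at most $\LT n^{-4/3}+\LT^{3/2}$, where $\LT$ is the teacher error. Both exponents are sharp, and we give the full phase diagram. Inside a spectral gap short chains suffice: for a quadratic target and a teacher with $d^3$ neurons, the optimum is $\LT^{2-2^{-n}}$. For power-law spectra and targets, bounded chains gain only a constant factor, while long chains improve the scaling law exactly when the target lies in the reproducing kernel Hilbert space. No Gaussian universality assumption is used.
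\end{abstract}

\section{Introduction}

Can a sequence of models, each imitating the previous one as well as it can, end up far more accurate than the first? \citet{burns} tested this idea, under the name \emph{bootstrapping}, in their study of weak-to-strong generalization (WTS). On chess puzzles, direct supervision worked poorly when the student was much larger than the teacher, and passing the labels through models of intermediate size helped. Their experiment leaves open how much can be gained in this way, how many generations are needed, and how fast the models should grow.

We answer these questions in the random feature setting of \citet{medvedev} and \citet{op}, where strength is width. Both papers obtain WTS by stopping the student early. Under a Gaussian universality assumption, \citet{op} show that a well chosen stop squares the teacher error. If their infinitely wide student is trained to convergence, the whole gain disappears. Finite students and longer pipelines lie outside their analysis.

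Our starting point is their two-resolvent formula, which describes how the error of a fitted network is distributed over harmonic degrees. We read it as one step of a Markov chain. Each generation receives its predecessor's error, destroys part of it, moves part of it to other degrees, and adds error of its own. By symmetry, a representation of this kind is exact for the actual network. Choosing the widths is then a control problem for a killed Markov chain, which we solve up to logarithmic factors.

\paragraph{Our contributions.}
Let $\Lopt$ be the smallest expected error of $n$ fully trained generations, over all choices of their widths.
\begin{itemize}
\item \textbf{An exact recursion and a general lower bound.} We give a Markov representation of the error of any chain, a lower bound for every width schedule, and an upper bound for a doubling schedule (Section~\ref{sec:recursion}).
\item \textbf{Short chains.} For ReLU features we find the exponent of $\Lopt$ for every fixed $n$ (Theorem~\ref{th:short}). In the running example of \citet{op}, $\Lopt=\widetilde\Theta(\LT^{2-2^{-n}})$. Each added generation then gives a polynomial gain, and the exponent tends to the quadratic limit.
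\item \textbf{Long chains.} We find the exponent for every polynomial number of generations (Theorem~\ref{th:long}). In particular,
\[
\Lopt=\widetilde O\bigl(\LT\,n^{-4/3}+\LT^{3/2}\bigr).
\]
We determine when this bound is attained and when bootstrapping reaches $\LT^2$.
\item \textbf{A scaling law for bootstrapping.} For eigenvalues $j^{-a}$ and smooth targets,
\[
\Lopt=\widetilde\Theta\Bigl(\LT\,n^{-\frac{(a+1)^2}{a(2a+1)}}+\LT^{\frac{4a+2}{3a+1}}\Bigr).
\]
Theorem~\ref{th:power} covers every smoothness. Here no single converged student, of any width, gains more than a constant factor. Growth matters as well as length: repeating one width gives a strictly worse power of $n$ (Proposition~\ref{pr:constant}).
\end{itemize}

\paragraph{Related work.}
The closest multi-stage analysis is that of \citet{wys}. They study iterated ridgeless self-training in linear regression, which is also a product of independent random projections. They derive a deterministic-equivalent recursion and identify the competition between denoising and loss of signal. That competition also drives our results. Their general theory assumes Gaussian covariates with bounded condition number, which excludes the spectra considered here. Products of projections also occur in work on model collapse \citep{dohmatob}. That repeated fitting amplifies regularization is due to \citet{mobahi}, and that finite width acts as a ridge to \citet{jacot}. \citet{pareek} obtain gains from repeated self-distillation with continued access to the original labels. What we add is the optimal rate and schedule, with a lower bound against all other schedules.

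For two stages, \citet{zn} show that limited data or width can let a converged student beat its teacher. In a sample-limited ridgeless model, \citet{ildiz} find that surrogate labels do not improve the scaling exponent. \citet{wcmm} improve it with a tuned ridge student, using a deterministic equivalent proved under a concentration hypothesis on the features. Our teacher is the population optimum for its width, and no generation has a regularization parameter. In the ReLU estimates we use the known fact that the high-degree part of the Gram matrix is nearly a multiple of the identity \citep{gmmm,ms}.

\paragraph{Notation.}
The teacher has width $m\to\infty$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and the constants $c,C>0$ may depend on fixed degrees, fixed exponents and the constants in the hypotheses. They do not depend on the dimension or the widths, nor on $n$ unless $n$ is declared fixed. The symbols $\widetilde O$ and $\widetilde\Theta$ also hide powers of $\log m$.

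\section{Problem setup}\label{sec:setup}

A neuron with a random, frozen input weight is a random element $z$ of a Hilbert space $\cH\subset L^2(\mathcal D)$, where $\mathcal D$ is the data distribution. A network of width $M$ is a linear combination of $M$ independent neurons. Minimizing the population squared loss against labels $g$ returns $Q_Mg$, where $Q_M$ is the orthogonal projection onto the span of the neurons. Put $P_M=I-Q_M$. We allow $M=\infty$, with $Q_\infty=I$.

\paragraph{Teacher.}
The target $f^\star\in\cH$ has unit norm. A network of width $M$ trained on the true labels has expected error $\cL(M)=\E\|P_Mf^\star\|^2$. The teacher $f_0$ is such a network of width $m_0=m$, and $\LT=\cL(m)$.

\paragraph{Students.}
Generation $i=1,\dots,n$ draws $m_i$ new neurons and is trained to convergence on the predictions of generation $i-1$. With independent projections $Q^{(i)}$ of widths $m_i$,
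\[
f_n=Q^{(n)}\cdots Q^{(1)}Q^{(0)}f^\star,\qquad
\LS=\E\|f_n-f^\star\|^2,\qquad
\Lopt=\inf_{m_1,\dots,m_n}\LS .
\]
The infimum is over all deterministic widths in $\{1,2,\dots,\infty\}$, monotone or not. In particular $\Lopt\le\LT$.

We consider two models. In each, $\cH=\bigoplus_j\cH_j$, and $\E[z\otimes z]$ equals $\psi_jI$ on $\cH_j$. We write $\Pi_j$ for the projection onto $\cH_j$, $N_j=\dim\cH_j$, and $w_j=\|\Pi_jf^\star\|^2$.

\paragraph{The ReLU model.}
Here $z(u)=(\sqrt d\,\langle u,\cdot\rangle)_+$, with $u$ and the data uniform on $\mathbb S^{d-1}$. The factor $\sqrt d$ does not affect $Q_M$. The space $\cH_j$ consists of the spherical harmonics of degree $j\in\cK=\{0,1,2,4,6,\dots\}$, and $N_j$ increases with $j$. The coordinates of $\Pi_jz(u)$ are harmonics of degree $j$ in $u$. For each fixed $j\in\cK$ and every $u$,
\begin{equation}\label{eq:spectrum}
N_j\asymp d^j,\qquad \|\Pi_jz(u)\|^2=N_j\psi_j\asymp1,\qquad
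\|z(u)\|^2=\sum_lN_l\psi_l\lesssim1;
\end{equation}
see \citet[Appendix~F]{op}. Fix $k\in\cK$ with $k\ge1$. The target has degree $k$, with $w_k\gtrsim1$, and $m=\lfloor d^\alpha\rfloor$ for a fixed $\alpha>k$. We set $a=1$ and $t_j=d^j$.

\paragraph{The power-law model.}
This is the linear network of \citet{medvedev} in infinite dimension. Here $\cH=\ell^2$, the $\cH_j$ are the coordinate axes, $j\ge1$, and $z$ is a centered Gaussian vector with $\psi_j=j^{-a}$ for a fixed $a>1$. The target satisfies $w_j\asymp j^{-1-2a\beta}$ with $\beta>0$. It lies in the reproducing kernel Hilbert space exactly when $\beta>1/2$. We set $k=1$ and $t_j=j$.

In both models, $t_j$ is the width at which a network starts to represent $\cH_j$.

\section{An exact error recursion}\label{sec:recursion}

\begin{lemma}[Recursion]\label{le:recursion}
For each width $M$ there are nonnegative numbers $q_j$, $p_j=1-q_j$ and $r_{lj}$ such that
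\[
\E Q_M=\sum_jq_j\Pi_j,\qquad
\E\bigl[(Q_M-\E Q_M)\Pi_j(Q_M-\E Q_M)\bigr]=\sum_lr_{lj}\Pi_l .
\]
Each $q_j$ is nondecreasing in $M$, and
\begin{equation}\label{eq:rules}
\sum_jr_{lj}=p_lq_l,\qquad N_lr_{lj}=N_jr_{jl},\qquad \sum_jN_jq_j\le M .
\end{equation}
Put $b_j(i)=\prod_{i'=0}^iq_j(m_{i'})$ and $y_j(i)=\E\|\Pi_j(f_i-\E f_i)\|^2$, with $b_j(-1)=1$ and $y_j(-1)=0$. Then
\begin{gather}
y_j(i)=q_j(m_i)^2y_j(i-1)+\sum_l\bigl[w_lb_l(i-1)^2+y_l(i-1)\bigr]r_{lj}(m_i),\label{eq:recursion}\\
\LS=\underbrace{\sum_jw_j\bigl(1-b_j(n)\bigr)^2}_{B}+\underbrace{\sum_jy_j(n)}_{V}.\label{eq:bv}
\end{gather}
\end{lemma}

The proof is in Appendix~\ref{app:recursion}.

\subsection{The bias--variance mechanism along a chain}

The bias $B$ grows with every generation. To understand the variance $V$, consider a particle on the set of modes. At generation $i$, with all coefficients evaluated at $m_i$, a particle at $l$
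\[
\text{stays with probability }q_l^2,\qquad
\text{jumps to $j$ with probability }r_{lj},\qquad
\text{dies with probability }p_l .
\]
Jumps with $j=l$ are allowed. The probabilities sum to one by \eqref{eq:rules}. Unrolling \eqref{eq:recursion} gives
\begin{equation}\label{eq:particle}
V=\sum_{i=0}^n\sum_j\nu_i(j)\,\mathbb P_{i,j}(\text{alive after generation }n),
\qquad \nu_i(j)=\sum_lw_lb_l(i-1)^2r_{lj}(m_i),
\end{equation}
where under $\mathbb P_{i,j}$ the particle starts at $j$ just after generation $i$. Generation $i$ thus emits error of total mass at most $\cL(m_i)$, and $V$ is the mass that survives.

A particle that does not stay dies with conditional probability $1/(1+q_l)\ge1/2$. It therefore makes at most one jump on average, however long the chain is. This is why estimates of $r_{lj}$ that lose constants or logarithms can be used over polynomially many generations.

In our notation, the Gaussian calculation of \citet{op} predicts $r_{lj}\approx p_lq_l\,N_jp_jq_j/\sum_{j'}N_{j'}p_{j'}q_{j'}$. We prove the parts of this prediction that we need. Put
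\[
\rho_j(M)=\min\{1,(t_j/M)^a\},\qquad \Phi(T)=\sum_jw_j\rho_j(T)^2 .
\]
In the ReLU model, a \emph{band at scale $T$} is $\cJ=\{j\}$ for a fixed $j\in\cK$ with $j>k$, and $T=d^j$. In the power-law model it is $\cJ=\{j:T\le j\le2T\}$ with $T\ge2$. Write $r_{k\cJ}=\sum_{j\in\cJ}r_{kj}$.

\begin{lemma}[Transfer estimates]\label{le:transfer}
In the ReLU model, fix any $A$ and assume $M\le d^A$ in (i)--(iii). There are a constant $C_0\ge1$ and $1\le\Lambda\lesssim\log^8m$ such that the following hold.
\begin{enumerate}
\item[(i)] $p_j(M)\asymp\rho_j(M)$, uniformly in $j$.
\item[(ii)] If $M\ge m$, then $\sum_{j:\,t_j\le t}r_{lj}(M)\le\Lambda\,p_l(M)(t/M)^{a+1}$ for all $l$ and all $t\ge0$.
\item[(iii)] If $M\ge C_0t_k$ and $\cJ$ is a band at scale $T$, then $r_{k\cJ}(M)\gtrsim(t_k/T)^a\min\{1,(T/M)^{2a+1}\}$.
\item[(iv)] In the ReLU model, fix $j\in\cK$. For every $M$, $p_j(M)\lesssim d^j/M$ and $q_j(M)\gtrsim\min\{1,M/d^j\}$. If $j>k$ and $d^k\le M\le d^j$, then $r_{kj}(M)\gtrsim d^k/M$.
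\end{enumerate}
\end{lemma}

The proof is in Appendices~\ref{app:relu} and~\ref{app:gauss}. Since $\cL(M)=\sum_jw_jp_j(M)$, in the ReLU model and in the power-law model with $\beta>1/2$ we obtain
\begin{equation}\label{eq:teacher}
\LT\asymp(t_k/m)^a,\qquad \cL(M)\lesssim(t_k/M)^a\quad\text{for all }M .
\end{equation}

\subsection{A general lower bound and the doubling schedule}

In the ReLU model, the next two propositions assume that $n$ and $T$ are at most a fixed power of $d$. They are proved in Appendix~\ref{app:chains}.

\begin{prop}[Lower bound for every schedule]\label{pr:lower}
For every band $\cJ$ at scale $T$ and every $n\ge1$,
\[
\Lopt\gtrsim\Phi(m)+\min\Bigl\{r_{k\cJ}(m),\ \Phi(T)+(t_k/T)^an^{-1-1/a}\Bigr\}.
\]
\end{prop}

A chain either keeps the teacher's error in the band or pays to remove it. A generation with $x=(T/m_i)^a\le1$ removes a fraction of order $x$ of that error, and adds new error proportional to $x^{2+1/a}$. Removal therefore becomes cheaper when it is spread over many wide generations. The shrinkage cost $\Phi(T)$ has to be paid in any case.

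These wide generations leave errors at their own scales, which later and wider generations must remove. This suggests the following schedule. For a large constant $C_1$ and a scale $T$, put
\begin{equation}\label{eq:schedule}
\omega=\lceil3a\log_2m\rceil,\qquad h=\lfloor n/\omega\rfloor,\qquad
\eta=C_1\omega^2/h,\qquad M=\lfloor T\eta^{-1/a}\rfloor .
\end{equation}
The \emph{doubling schedule} has phases $s=0,\dots,\omega-1$. Phase $s$ consists of $h$ generations of width $2^sM$. Any remaining generations are infinitely wide. Let $T^-$ be the largest $t_j<T$, or zero if there is none.

\begin{prop}[Doubling schedule]\label{pr:upper}
Assume \eqref{eq:teacher}, $h\ge C_1\omega^2$ and $T\ge\max\{t_k,m\eta^{1/a}\}$. Then the doubling schedule has $m\le m_1\le\dots\le m_n$, and
\[
B=\widetilde O\bigl(\Phi(m)+\Phi(T)\bigr),\qquad
V=\widetilde O\Bigl(\LT\,(T^-/m)^{a+1}+(t_k/T)^an^{-1-1/a}+m^{-3a}\Bigr).
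\]
If the doubling phases are instead continued forever, the same bounds hold at every generation after the first $\omega$ phases.
\end{prop}

The last assertion means that the chain does not have to be stopped either. At a constant finite width, by contrast, $b_j(n)\to0$ and the signal is eventually lost.

\section{Short chains: approaching quadratic improvement}

In this section and the next we work in the ReLU model, where $\LT\asymp d^{-(\alpha-k)}$. Define
\[
J=\min\{j\in\cK:j\ge\alpha\},\qquad J^-=\max\{j\in\cK:j<\alpha\}.
\]
The remaining results are proved in Appendix~\ref{app:theorems}.

\begin{theo}[A fixed number of generations]\label{th:short}
For fixed $n\ge1$, $\Lopt=\widetilde\Theta(d^{-E_n})$, where
\[
E_n=\min\bigl\{2(\alpha-k),\ \ \alpha-k+2(\alpha-J^-),\ \ J-k-2^{-n}(J-\alpha)\bigr\}.
\]
This order is attained by the widths $m_i=\lfloor(m_{i-1}d^J)^{1/2}\rfloor$.
\end{theo}

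For $k=2$ and $\alpha=3$, the setting of Figure~1 of \citet{op}, the theorem gives
\[
\Lopt=\widetilde\Theta\bigl(\LT^{\,2-2^{-n}}\bigr).
\]
The best direct student has exponent $3/2$. One intermediate model raises it to $7/4$, and two raise it to $15/8$. Along this schedule, generation $i$ has error $\widetilde\Theta(\cL(m_i))$, the same order as if it had been trained on the true labels.

This fast convergence depends on the gap between $m$ and $d^J$. If $\alpha\in\cK$, then $E_n=\alpha-k$ for all $n$, and no bounded chain improves on the teacher polynomially.

\section{Long chains and the phase diagram}

Long chains give polynomial improvement for every $\alpha>k$. For $\gamma>0$ define
\[
F(j)=\alpha-k+2(\alpha-j)_+,\qquad G(j)=j-k+\min\{j-k,2\gamma\}.
\]
Keeping the teacher's error in degree $j$ costs $d^{-F(j)}$. Removing it with $d^\gamma$ generations costs $d^{-G(j)}$. One schedule makes the better of these two choices in every degree at once.

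\begin{theo}[Optimal bootstrapping for ReLU]\label{th:long}
Let $n=\lfloor d^\gamma\rfloor$ with $\gamma>0$ fixed. Then $\Lopt=\widetilde\Theta(d^{-E})$, where
\[
E=\min\Bigl\{2(\alpha-k),\ \min_{j\in\cK,\ k<j\le J}\max\{F(j),G(j)\}\Bigr\}.
\]
This order is attained by a doubling schedule.
\end{theo}

\begin{cor}[Phases]\label{co:phases}
Put $E_0=\min\{\alpha-k+\frac43\gamma,\frac32(\alpha-k)\}$. Then $E_0\le E\le E_0+4$. In particular,
\[
\Lopt=\widetilde O\bigl(\LT\,n^{-4/3}+\LT^{3/2}\bigr).
\]
We have $E=E_0$ exactly when $j_*=\max\{\alpha-\frac23\gamma,\frac14(3\alpha+k)\}$ belongs to $\cK$. Quadratic improvement, $E=2(\alpha-k)$, holds for some $\gamma$ exactly when $\cK$ has no point in $(\frac{\alpha+k}2,\alpha)$. In that case it holds for all $\gamma\ge(\alpha-k)/2$.
\end{cor}

\begin{center}
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}llll@{}}
\toprule
Phase & Region & Upper bound & Sharp\\
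\midrule
limited by length & $\gamma<\frac38(\alpha-k)$ & $\LT\,n^{-4/3}$ & when $j_*\in\cK$\\
limited by shrinkage & $\gamma\ge\frac38(\alpha-k)$ & $\LT^{3/2}$ & when $j_*\in\cK$\\
quadratic & $\gamma\ge\frac12(\alpha-k)$, \ $\cK\cap(\frac{\alpha+k}2,\alpha)=\emptyset$ & $\LT^2$ & always\\
\bottomrule
\end{tabular}
\end{center}

\begin{obs}[The origin of the exponent $3/2$]
Let $f^\star$ be a pure harmonic. In Proposition~\ref{pr:upper} take $\gamma=2\alpha$ and $T=d^j$, with $j$ the first degree in $\cK$ above $k$. Then $V=\widetilde O(\LT^3)$ and $b_k(n)\to1$, so $f_n/b_k(n)$ has error $\widetilde O(\LT^3)$. For such targets the limit on bootstrapping comes entirely from the shrinkage of the signal.
\end{obs}

\begin{obs}[Other activations]
The proofs of Theorems~\ref{th:short} and~\ref{th:long} use only rotation invariance and \eqref{eq:spectrum}, for an infinite set $\cK$ that supports the features. By \citet[Appendix~F]{op}, they apply to $\tanh$ and the logistic sigmoid with the corresponding sets $\cK$.
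\end{obs}

\section{Power-law spectra: the scaling law of bootstrapping}

In the power-law model there are no spectral gaps, and the target has energy at every scale. The answer is a single formula, valid for chains of any length.

\begin{theo}[Optimal bootstrapping for power laws]\label{th:power}
Uniformly in $n\ge1$, the following hold.
\begin{enumerate}
\item[(a)] If $\beta\le1/2$, then $\Lopt\gtrsim\LT/\log m$.
\item[(b)] If $\beta>1/2$, put $\bar\beta=\min\{\beta,1\}$. Then $\LT\asymp m^{-a}$ and
\[
\Lopt=\widetilde\Theta\bigl(\LT\,n^{-\theta}+\LT^{\,\mu}\bigr),\qquad
\theta=\frac{(a+1)^2}{a(2a+1)},\qquad
\mu=\frac{2\bar\beta(2a+1)}{2a\bar\beta+a+1}>1 .
\]
The lower bound holds without a logarithmic loss.
\end{enumerate}
\end{theo}

In case (b), polynomially many generations are thus necessary and sufficient for a polynomial gain. For $\beta\ge1$ the best exponent is $(4a+2)/(3a+1)\in(4/3,3/2)$. As $a\downarrow1$, the pair $(\theta,\mu)$ then tends to the ReLU values $(4/3,3/2)$. When the first term dominates, the schedule in the proof depends only on $m$, $n$ and $a$.

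Repeated distillation at a fixed size does not reach these rates, even if that size is chosen optimally.

\begin{prop}[The widths must change]\label{pr:constant}
Suppose $m_1=\dots=m_n$. In the power-law model with $\beta>1/2$,
\[
\LS\gtrsim\LT\,n^{-(a+1)/(2a+1)} .
\]
In the ReLU model with $k=2$, $\alpha=3$ and $n$ fixed, $\LS\gtrsim\LT^{\,2-1/(n+1)}$.
\end{prop}

The first exponent is smaller than $\theta$ by the factor $a/(a+1)$. The second is smaller than $2-2^{-n}$ for every $n\ge2$.

\section{Conclusions and further discussion}

Polynomial WTS in random feature networks does not require any model to stop short of its best fit. The errors of a network are harder to imitate than the target, so each new draw of features removes more of the former than of the latter. Growing the widths keeps the new errors below those being removed. We have found the best rate at which this can be done, and the point at which shrinkage of the signal ends the improvement.

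Our results concern errors averaged over the features, with population training at every stage. Fresh features are essential, since a student that contains its teacher's neurons copies the teacher exactly. The ReLU lower bounds allow arbitrary widths but only polynomially many generations. We leave open finite unlabeled samples, trained first layers, and ReLU features in fixed dimension. For the last of these, the missing ingredient is the analogue of Lemma~\ref{le:transfer}.

\appendix
\section*{Supplementary material}

Appendix~\ref{app:recursion} proves the recursion. Appendices~\ref{app:relu} and~\ref{app:gauss} prove the transfer estimates in the two models. Appendix~\ref{app:chains} proves the bounds for chains, and Appendix~\ref{app:theorems} deduces the optimal rates.

\section{Proof of the recursion}\label{app:recursion}

The law of $z$ is invariant under a group of orthogonal maps of $\cH$: the group $O(d)$ in the ReLU model, and the coordinate sign changes in the power-law model. The $\cH_j$ are pairwise inequivalent irreducible representations. By Schur's lemma, a bounded self-adjoint operator that commutes with the group is a scalar on each $\cH_j$. This applies to the two expectations in Lemma~\ref{le:recursion} and defines $q_j$ and $r_{lj}$. Adding a neuron enlarges the span, so $q_j$ is monotone.

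The three relations in \eqref{eq:rules} follow, in order, from
\[
\E(Q-\E Q)^2=\E Q-(\E Q)^2,\qquad N_lr_{lj}=\E\|\Pi_j(Q-\E Q)\Pi_l\|_F^2,\qquad \tr Q\le M .
\]
For deterministic $g$, splitting $\Pi_jQg$ into its mean and its fluctuation gives
\[
\E\|\Pi_jQg\|^2=q_j^2\|\Pi_jg\|^2+\sum_lr_{lj}\|\Pi_lg\|^2 .
\]
Apply this conditionally to $g=f_{i-1}$, with $f_{-1}=f^\star$. Independence gives $\E\Pi_jf_i=b_j(i)\Pi_jf^\star$, so $\E\|\Pi_jf_i\|^2=w_jb_j(i)^2+y_j(i)$. Equations \eqref{eq:recursion} and \eqref{eq:bv} follow. \qed

Summing \eqref{eq:recursion} over $j$ shows that $V(i)=\sum_jy_j(i)$ satisfies
\begin{equation}\label{eq:crude}
V(i)\le V(i-1)+\cL(m_i).
\end{equation}

\section{Transfer estimates for ReLU activation}\label{app:relu}

We use three standard tools.
\begin{itemize}
\item A spherical harmonic $Y$ of degree $j$ satisfies $\|Y\|_4\le3^{j/2}\|Y\|_2$ \citep{beckner}. By the triangle inequality, a vector-valued polynomial $Y$ of degree at most $D$ on the sphere then satisfies $\E\|Y\|^4\le C_D(\E\|Y\|^2)^2$. We refer to this as hypercontractivity.
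\item Suppose independent positive semidefinite $N\times N$ matrices have norms at most $\epsilon$, and their sum has mean $I$. Then the sum is $\succeq I/2$ with probability at least $1-Ne^{-1/(8\epsilon)}$ \citep[Theorem~1.1]{tropp}.
\item Let $Z$ be a Hilbert-valued function of independent variables $u_s$, and let $Z_s$ be any function not depending on $u_s$. The H\'ajek projection and Efron--Stein inequalities state that
\begin{equation}\label{eq:es}
\sum_s\E\|\E[Z\mid u_s]-\E Z\|^2\le\E\|Z-\E Z\|^2\le\sum_s\E\|Z-Z_s\|^2 .
\end{equation}
\end{itemize}

For a unit vector $g\in\cH_j$, the network $(M\psi_j)^{-1}\sum_{s\le M}\langle z(u_s),g\rangle z(u_s)$ has mean $g$ and variance at most $\|z\|^2/(M\psi_j)$. Hence $p_j(M)\lesssim d^j/M$ for fixed $j$ and all $M$. This is the first claim of (iv).

From now on $M\le d^A$. We enlarge $A$ so that it exceeds $\alpha$ and the fixed degrees appearing in (iii) and (iv). We write $\rho_j=\rho_j(M)$ and note that $\rho_j\ge d^{-A}$.

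\paragraph{Step 1: reduction to a ridge resolvent.}
Fix $D\in\cK$ with $D\ge6A$. Let $\Pi'$ project onto the degrees below $D$, and put $\tau=\sum_{j\ge D}N_j\psi_j\asymp1$. Define
\[
\xi_s=\tau^{-1/2}\Pi'z(u_s),\qquad X=[\xi_1,\dots,\xi_M],\qquad
R=(I+XX^\top)^{-1},\qquad \Sigma=\E\,\xi_1\xi_1^\top .
\]
Then $\kappa=\|\xi_s\|^2\lesssim1$ is deterministic, and $\Sigma$ has eigenvalue $\varsigma_j=\psi_j/\tau\asymp d^{-j}$ on $\cH_j$ for $j<D$.

Let $\tau(I+\Delta)$ be the Gram matrix of the vectors $(I-\Pi')z(u_s)$. The diagonal of $\Delta$ vanishes, so
\[
\E\|\Delta\|_F^2\le\frac{M^2}{\tau^2}\sum_{j\ge D}N_j\psi_j^2\le\frac{M^2}{N_D}\lesssim d^{-4A}.
\]
If $\|\Delta\|\le1/2$, then
\[
\Pi'Q_M\Pi'=X(X^\top X+I+\Delta)^{-1}X^\top,\qquad I-R=X(X^\top X+I)^{-1}X^\top .
\]
In the semidefinite order, the first matrix lies between $(1+\|\Delta\|)^{-1}$ and $(1-\|\Delta\|)^{-1}$ times the second. Thus $\|\Pi'P_M\Pi'-R\|\le2\|\Delta\|$. This inequality is trivial when $\|\Delta\|>1/2$.

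The law of $R$ is rotation invariant. Define $\tilde p_j,\tilde q_j,\tilde r_{lj}$ as in Lemma~\ref{le:recursion}, with $I-R$ in place of $Q_M$. For a unit $g\in\cH_l$, the number $r_{lj}^{1/2}$ is the $L^2$ norm of the centered vector $\Pi_jP_Mg-\E\Pi_jP_Mg$. Therefore
\begin{equation}\label{eq:ridge}
|p_j-\tilde p_j|+\bigl|r_{lj}^{1/2}-\tilde r_{lj}^{1/2}\bigr|\lesssim d^{-2A}\qquad(l,j<D).
\end{equation}

\paragraph{Step 2: first moments.}
Let $g\in\cH_j$ be a unit vector, $j<D$. The inequality $\langle g,Rg\rangle\ge\langle g,R^{-1}g\rangle^{-1}$ and Jensen's inequality give $\tilde p_j\ge(1+M\varsigma_j)^{-1}$. Also,
\[
\langle g,Rg\rangle=\min_{v\in\mathbb R^M}\bigl(\|g-Xv\|^2+\|v\|^2\bigr).
\]
For $v=\vartheta X^\top g$, the expectation of the objective is at most $1-2\vartheta M\varsigma_j+\vartheta^2M\varsigma_j(M\varsigma_j+\kappa+1)$. Optimizing the scalar $\vartheta$ yields
\[
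\frac1{1+M\varsigma_j}\le\tilde p_j\le\frac{\kappa+1}{\kappa+1+M\varsigma_j}.
\]
Hence $\tilde p_j\asymp\rho_j$ and $\tilde q_j\asymp\min\{1,M/d^j\}$. With \eqref{eq:ridge}, this proves (i) for $j<D$. It also proves the bound on $q_j$ in (iv), which extends to $M>d^A$ by monotonicity. For $j\ge D$, \eqref{eq:rules} gives $p_j\ge1-M/N_D\ge1/2$. This completes (i).

\paragraph{Step 3: a new feature.}
In the remaining claims $M\ge d^k$. Put $\lambda=\lceil\log^2d\rceil$ and $W=(M\Sigma+\lambda I)^{-1/2}$. Apply the matrix Chernoff bound to the matrices $W\xi_s\xi_s^\top W$ together with $\lambda$ copies of $W^2$. Their norms are at most $(\kappa+1)/\lambda$, and the dimension is polynomial in $d$. Outside an event of probability smaller than every power of $1/d$, we get $XX^\top+\lambda I\succeq(M\Sigma+\lambda I)/2$. Then $R\preceq2\lambda(I+M\Sigma)^{-1}$, and so
\begin{equation}\label{eq:good}
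\|\Pi_jR\Pi_j\|\lesssim\lambda\rho_j,\qquad
\|R^{1/2}\Sigma R^{1/2}\|=\|\Sigma^{1/2}R\Sigma^{1/2}\|\lesssim\lambda/M .
\end{equation}
Let $\xi$ be an independent copy of $\xi_1$. If $d^j\le M$, then on this event
\[
\E_\xi\|\Pi_jR\xi\|^2=\tr(\Pi_jR\Sigma R)\lesssim\frac\lambda M\tr(\Pi_jR)\lesssim\lambda^2\rho_j^2 .
\]
If $d^j>M$, the final bound still holds, because $\|R\xi\|^2\le\kappa$. That deterministic bound also handles the exceptional event. Hypercontractivity now gives
\begin{equation}\label{eq:fresh}
\bigl(\E\|\Pi_jR\xi\|^4\bigr)^{1/2}\lesssim\lambda^2\rho_j^2\qquad(j<D).
\end{equation}
Let $R_1$ and $R_{12}$ be the resolvents with the first feature, or the first two features, removed. They also satisfy \eqref{eq:good} and \eqref{eq:fresh}.

\paragraph{Step 4: proof of (ii).}
The Sherman--Morrison formula reads
\begin{equation}\label{eq:sm}
R=R_1-\frac{R_1\xi_1\xi_1^\top R_1}{1+Y},\qquad Y=\langle\xi_1,R_1\xi_1\rangle\in[0,\kappa].
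\end{equation}
Apply the upper bound in \eqref{eq:es} to $\Pi_jR\Pi_l$ with the Frobenius norm. By \eqref{eq:fresh},
\[
N_l\tilde r_{lj}\le M\,\E\bigl[\|\Pi_lR_1\xi_1\|^2\|\Pi_jR_1\xi_1\|^2\bigr]\lesssim\lambda^4M\rho_l^2\rho_j^2 .
\]
Since $M\rho_l\lesssim N_l$ and $\rho_l\rho_j^2\ge d^{-3A}$, \eqref{eq:ridge} gives $r_{lj}\lesssim\lambda^4\rho_l\rho_j^2$ for $l,j<D$. If $l\ge D$ and $d^j\le M$, the same bound follows from \eqref{eq:rules}, because $r_{lj}\le N_j/N_D\lesssim d^{-5A}$. Summing over $d^j\le t$ proves (ii) for $t\le M$. For $t>M$ it follows from $\sum_jr_{lj}\le p_l$.

\paragraph{Step 5: the lower bound on $r_{kj}$.}
For $1\le j<D$ in $\cK$, put $Y_j=\langle\Pi_j\xi_1,R_1\xi_1\rangle$. By rotation invariance, the joint conditional law of $Y$ and the $Y_j$ given $u_1$ does not depend on $u_1$. By Step~2,
\[
\E Y_j=\tilde p_j(M-1)\,\|\Pi_j\xi_1\|^2\asymp\rho_j .
\]
Apply Efron--Stein conditionally on $u_1$, using \eqref{eq:sm} to remove a second feature. Then use Cauchy--Schwarz and hypercontractivity in $u_1$:
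\begin{align*}
\Var Y_j&\le M\,\E\bigl[\langle\Pi_j\xi_1,R_{12}\xi_2\rangle^2\langle\xi_1,R_{12}\xi_2\rangle^2\bigr]\\
&\lesssim M\,\E\bigl[\varsigma_j\|\Pi_jR_{12}\xi_2\|^2\,\|\Sigma^{1/2}R_{12}\xi_2\|^2\bigr]
\lesssim\lambda^3d^{-j}\rho_j^2=o(\rho_j^2).
\end{align*}
The last inequality uses \eqref{eq:good} and \eqref{eq:fresh}.

Now let $k<j<D$ and $Z=\Pi_jR\Pi_k$. Both $Z$ and $\Pi_jR_1\Pi_k$ have mean zero. By \eqref{eq:sm} and the variance bound,
\[
-\bigl\langle\Pi_j\xi_1,\E[Z\mid u_1]\,\Pi_k\xi_1\bigr\rangle
=\E\frac{Y_jY_k}{1+Y}\ge\frac{\E Y_j\,\E Y_k}{1+\kappa}-o(\rho_j\rho_k)\gtrsim\rho_j\rho_k .
\]
Thus $\|\E[Z\mid u_1]\|_F\gtrsim\rho_j\rho_k$. The lower bound in \eqref{eq:es} gives $N_k\tilde r_{kj}\gtrsim M\rho_k^2\rho_j^2$. By \eqref{eq:ridge},
\[
r_{kj}(M)\gtrsim\frac{d^k}M\min\{1,(d^j/M)^2\}\qquad(d^k\le M\le d^A).
\]
This proves (iii) and the last claim of (iv). \qed

\section{Transfer estimates for power-law spectra}\label{app:gauss}

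We may assume that $M$ exceeds a large constant $C_0$, since (i) for smaller $M$ follows by monotonicity. Call an event \emph{typical} if it fails with probability at most $Ce^{-cM}$. We use the following bound \citep[Theorem~II.13]{ds}: the singular values of an $N\times N'$ standard Gaussian matrix, $N\ge N'$, lie within $\sqrt{N'}+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.

Let $\psi_j^{1/2}g_j\in\mathbb R^M$ list the $j$th coordinates of the $M$ features. The $g_j$ are independent standard Gaussian vectors, and the Gram matrix is $\sum_j\psi_jg_jg_j^\top$. Let $H$ be this sum with one or two given indices omitted. Typically,
\begin{equation}\label{eq:H}
H\succeq cM^{1-a}I,\qquad\text{and at least $M/4$ eigenvalues of $H$ are at most $CM^{1-a}$.}
\end{equation}
For the first statement, keep the first $4M$ remaining terms and use the singular value bound. For the second, the terms with index at most $M/2$ vanish on a subspace of dimension at least $M/2$. The trace of the other terms is at most $\sum_{j>M/2}\psi_j\|g_j\|^2$. This is a sum of independent $\chi^2_1$ variables with weights $O(M^{-a})$ and total mean of order $M^{2-a}$, so it is typically $O(M^{2-a})$ by Chernoff's bound. At least half of the eigenvalues of the compression of $H$ to that subspace are therefore $O(M^{1-a})$. Interlacing gives the claim.

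\paragraph{Means and off-diagonal entries.}
Omit $l\ne j$. By the Woodbury formula, the $\{l,j\}$ block of $P_M$ is $(I+\Gamma)^{-1}$, where
\[
\Gamma_{ss'}=(\psi_s\psi_{s'})^{1/2}g_s^\top H^{-1}g_{s'},\qquad s,s'\in\{l,j\}.
\]
Put $x_j=(j/M)^a$, and condition on an $H$ satisfying \eqref{eq:H}. Apply the singular value bound to $[g_l,g_j]$ and to its projection onto the eigenvectors singled out in \eqref{eq:H}. Typically, $\Gamma$ lies between two constant multiples of $\operatorname{diag}(1/x_l,1/x_j)$. On that event,
\[
(P_M)_{jj}\asymp\rho_j,\qquad
|(P_M)_{lj}|=\frac{|\Gamma_{lj}|}{\det(I+\Gamma)}\asymp\rho_l\rho_j|\Gamma_{lj}| .
\]
The entries of $P_M$ are bounded by one and $\rho_j\ge M^{-a}$, so (i) follows. Moreover,
\[
\E[\Gamma_{lj}^2\mid H]=\psi_l\psi_j\tr H^{-2}\asymp\frac1{Mx_lx_j},\qquad
\E[\Gamma_{lj}^4\mid H]\le9\,\E[\Gamma_{lj}^2\mid H]^2 .
\]
By Cauchy--Schwarz, restricting to the typical event retains at least half of this second moment. Since $r_{lj}=\E(P_M)_{lj}^2$ and $\rho_j\le x_j$, we conclude that
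\begin{equation}\label{eq:gauss}
\frac{\rho_l^2\rho_j^2}{Mx_lx_j}\lesssim r_{lj}\lesssim\frac{\rho_l\rho_j}M\qquad(l\ne j).
\end{equation}
Take $l=1$ and sum the lower bound over $T\le j\le2T$. The result has order $T^{a+1}M^{-2a-1}$ if $T\le M$, and order $T^{1-a}/M\ge T^{-a}$ if $T>M$. This proves (iii).

\paragraph{Diagonal entries.}
Omit only $j$. Put $\varphi(x)=1/\max\{x,cM^{1-a}\}$, with $c$ from \eqref{eq:H}, and $Z=g_j^\top\varphi(H)g_j$. Replacing one feature changes one row and one column of $H$. By interlacing, this changes $\tr\varphi(H)$ by $O(M^{a-1})$. Efron--Stein and \eqref{eq:H} give
\[
\Var Z=2\,\E\tr\varphi(H)^2+\Var\tr\varphi(H)\lesssim M^{2a-1},\qquad \E Z\asymp M^a .
\]
Typically $(P_M)_{jj}=(1+\psi_jZ)^{-1}\lesssim\rho_j$, and then
\[
\bigl|(P_M)_{jj}-(1+\psi_j\E Z)^{-1}\bigr|\lesssim\rho_j\,|Z-\E Z|/\E Z .
\]
Hence $r_{jj}=\Var(P_M)_{jj}\lesssim\rho_j^2/M$. The upper bound in \eqref{eq:gauss} thus holds for $l=j$ as well. Summing it over $j\le t$ proves (ii), with $\Lambda$ constant. \qed

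\section{Bounds for chains}\label{app:chains}

\subsection{Proof of Proposition~\ref{pr:lower}}

Fix any schedule. Since $1-b_l(n)\ge p_l(m)$, Lemma~\ref{le:transfer}(i) gives $B\gtrsim\Phi(m)$. If $b_k(n)<1/2$, or if some $m_i<C_0t_k$, then $B\gtrsim1$ and we are done. We therefore assume
\begin{equation}\label{eq:wlog}
b_k(i)\ge1/2\quad\text{and}\quad m_i\ge C_0t_k\qquad\text{for all }i .
\end{equation}
In \eqref{eq:particle}, keep only the particles that are emitted from mode $k$ into $\cJ$ and then always stay:
\begin{equation}\label{eq:stay}
V\gtrsim\sum_{i=0}^n\sum_{j\in\cJ}r_{kj}(m_i)\prod_{i'>i}q_j(m_{i'})^2 .
\end{equation}
Put $x_i=(T/m_i)^a$. By parts (i) and (iv) of Lemma~\ref{le:transfer}, there is a constant $\delta\in(0,1]$ with $p_j(m_i)\le x_i/(2\delta)$ for all $j\in\cJ$, whatever the width. The product in \eqref{eq:stay} is therefore at least $1/4$ whenever $\sum_{i'>i}x_{i'}\le\delta$.

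\medskip\noindent\textbf{Case 1: $\sum_{i\ge1}x_i\le\delta$.}
The term $i=0$ gives $V\gtrsim r_{k\cJ}(m)$.

\medskip\noindent\textbf{Case 2: $\sum_{i\ge1}x_i>\delta$.}
Let $i_*\ge1$ be the largest index with $\sum_{i\ge i_*}x_i>\delta$, and put
\[
\mathcal I=\{i\ge i_*:x_i\ge\delta/(2n)\}.
\]
Then $\sum_{i\in\mathcal I}\min\{1,x_i\}\ge\delta/2$. For $i\in\mathcal I$, the product in \eqref{eq:stay} is at least $1/4$. Also $m_i\le T(2n/\delta)^{1/a}$, so Lemma~\ref{le:transfer} applies to these widths. By (iii) and H\"older's inequality,
\[
V\gtrsim(t_k/T)^a\sum_{i\in\mathcal I}\min\{1,x_i\}^{2+1/a}\gtrsim(t_k/T)^an^{-1-1/a}.
\]
For every mode $l$, part (i) gives
\[
\sum_{i\in\mathcal I}p_l(m_i)\gtrsim\sum_{i\in\mathcal I}\min\{1,(t_l/T)^ax_i\}\gtrsim\rho_l(T).
\]
Thus $1-b_l(n)\ge1-\exp(-\sum_{i\in\mathcal I}p_l(m_i))\gtrsim\rho_l(T)$, and $B\gtrsim\Phi(T)$. \qed

\subsection{Proof of Proposition~\ref{pr:upper}}

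The hypotheses give $\eta\le1$, $M\ge m$ and $\eta\le(T/M)^a\le2^a\eta$. In the ReLU model the widths in the first $\omega$ phases are polynomial in $d$, so Lemma~\ref{le:transfer} applies to them.

\paragraph{Bias.}
Let $l$ be a mode of the target. Summing a geometric series over the phases,
\[
1-b_l(n)\le\min\Bigl\{1,\sum_ip_l(m_i)\Bigr\}
\lesssim\min\bigl\{1,(t_l/m)^a+h(t_l/M)^a\bigr\}
\lesssim\rho_l(m)+\omega^2\rho_l(T).
\]
Hence $B\lesssim\Phi(m)+\omega^4\Phi(T)$.

\paragraph{Survival of one emission.}
Let $S_s=\{j:t_j<2^sT\}$. During phase $s$, every $j\notin S_s$ has $p_j\ge c\eta$ by Lemma~\ref{le:transfer}(i). We take $C_1\ge\max\{2,1/c\}$. Regard the teacher as phase $-1$.

Fix a generation $i$ in a phase $s\le\omega-2$. Write $S=S_{s+1}$, let $t$ be the largest $t_j$ with $j\in S$ (zero if $S$ is empty), and put $\pi_i=\Lambda(t/m_i)^{a+1}$. By (ii), the mass that generation $i$ emits directly into $S$ is at most $\pi_i\cL(m_i)$. A particle emitted outside $S$ can survive phase $s+1$ only if one of the following events occurs.
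\begin{enumerate}
\item \emph{It jumps into $S$.} Call a jump or a death a move. The expected number of moves is at most two. Later widths are at least $m_i$, so each move lands in $S$ with conditional probability $\sum_{j\in S}r_{lj}/(1-q_l^2)\le\pi_i$. This event has probability at most $2\pi_i$.
\item \emph{It makes at least $\omega$ jumps.} This has probability at most $2^{-\omega}$.
\item \emph{It survives phase $s+1$ outside $S$, with fewer than $\omega$ jumps.} The jumps divide the phase into at most $\omega$ runs of consecutive stays, and one run has length at least $h/\omega-1$. By the Markov property at the start of each run, the probability is at most
\[
\omega\exp\bigl(-2c\eta(h/\omega-1)\bigr)\le\omega e^{-\omega}\lesssim2^{-\omega}.
\]
\end{enumerate}
Generation $i$ therefore contributes at most $C(\pi_i+2^{-\omega})\cL(m_i)$ to \eqref{eq:particle}.

\paragraph{Summation.}
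For the teacher, $\pi_0=\Lambda(T^-/m)^{a+1}$. For the other generations, $\pi_i\le\Lambda(2T/M)^{a+1}\lesssim\Lambda\eta^{1+1/a}$. By \eqref{eq:teacher}, the total mass emitted in phase $s\ge0$ is at most
\begin{equation}\label{eq:mass}
h\,\cL(2^sM)\lesssim\omega^2(t_k/T)^a2^{-as}.
\end{equation}
We count all the mass emitted in the last phase as surviving. Since $T\ge t_k$ and $a\ge1$,
\[
V\lesssim\Lambda\,\LT(T^-/m)^{a+1}+\Lambda\omega^2(t_k/T)^a\eta^{1+1/a}+\omega^22^{-\omega}.
\]
Now use $\eta\lesssim\omega^3/n$ and $2^{-\omega}\le m^{-3a}$.

Finally, suppose the doubling continues. The bias estimate and \eqref{eq:mass} use only upper bounds that hold at all widths. The bias estimate already sums the full geometric series. By \eqref{eq:crude} and \eqref{eq:mass}, the phases $s\ge\omega$ add at most $C\omega^22^{-\omega}$ to the variance. \qed

\section{Proofs of the optimal rates}\label{app:theorems}

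In the ReLU model, $\Phi(T)\asymp(d^k/T)^2$ for $T\ge d^k$. Parts (iii) and (iv) of Lemma~\ref{le:transfer} give $r_{kj}(m)\gtrsim d^{-F(j)}$ for fixed $j>k$ in $\cK$. Proposition~\ref{pr:lower} thus becomes
\begin{equation}\label{eq:relulower}
\Lopt\gtrsim d^{-2(\alpha-k)}+\min\bigl\{d^{-F(j)},\ d^{-2(j-k)}+d^{-(j-k)}n^{-2}\bigr\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:short}]
\emph{Upper bound.} The stated widths are nondecreasing, are at most $d^J$, and satisfy $m_i\asymp d^{J-2^{-i}(J-\alpha)}$. Since $n$ is fixed, $B\lesssim\LT^2$, and \eqref{eq:crude} gives $V(i)\lesssim\LT$. Split $V(i)=V_<(i)+V_\ge(i)$ into the degrees below $J$ and the remaining degrees. By \eqref{eq:recursion} and Lemma~\ref{le:transfer}(ii),
\[
V_<(i)\le V_<(i-1)+\Lambda(d^{J^-}/m)^2\bigl(\cL(m_i)+V(i-1)\bigr),
\]
so $V_<(i)\lesssim\Lambda d^{-F(J^-)}$. For $l\ge J$, \eqref{eq:rules} gives $q_l^2+\sum_jr_{lj}=q_l\le m_i/N_J$. Hence
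\[
V_\ge(i)\le\frac{m_i}{N_J}V_\ge(i-1)+\cL(m_i)+V_<(i-1).
\]
We have $V_\ge(0)\lesssim d^k/m$ and $m_i^2\asymp m_{i-1}d^J$. By induction, $V_\ge(i)\lesssim d^k/m_i+\Lambda d^{-F(J^-)}$. Adding the three bounds gives $\LS=\widetilde O(d^{-E_n})$.

\emph{Lower bound.} Inequality \eqref{eq:relulower} gives the first exponent in $E_n$. If $J^-=k$, the second exponent exceeds the first. Otherwise it follows from \eqref{eq:relulower} with $j=J^-$, because $J^--k<F(J^-)$.

For the third exponent, fix a schedule. We may again assume \eqref{eq:wlog}. The operator $\Pi_JQ_M\Pi_J$ has rank at most $M$, so Cauchy--Schwarz and Jensen's inequality give
\[
q_J^2+r_{JJ}=\frac{\E\|\Pi_JQ_M\Pi_J\|_F^2}{N_J}\ge\frac{N_Jq_J^2}M .
\]
Use this for $M\le d^J$, and use $r_{JJ}\ge0$ for $M>d^J$. By Lemma~\ref{le:transfer}(iv),
\begin{equation}\label{eq:retain}
q_J(M)^2+r_{JJ}(M)\gtrsim\min\{1,M/d^J\}.
\end{equation}
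Put $v_i=d^{J-k}y_J(i)$. Part (iv) gives $v_0\gtrsim d^J/m\ge1$. If $m_i>d^J$, then \eqref{eq:recursion} and \eqref{eq:retain} give $v_i\gtrsim v_{i-1}$. If $m_i\le d^J$, we also keep the emission from degree $k$ and obtain
\[
v_i\gtrsim\frac{m_i}{d^J}v_{i-1}+\frac{d^J}{m_i}\ge2\sqrt{v_{i-1}} .
\]
By induction $v_n\gtrsim(d^J/m)^{2^{-n}}$, which is the third exponent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:long}]
The lower bound is \eqref{eq:relulower}, maximized over $j$.

For the upper bound, note that $G(J)>\alpha-k=F(J)$. Let $j\le J$ be the first degree in $\cK$ above $k$ with $G(j)>F(j)$, and let $j^-$ be the preceding degree. We claim that $j+\gamma>\alpha$. This is clear if $j\ge\alpha$. If $j<\alpha$, then $G(j)>F(j)$ forces $2\gamma>3(\alpha-j)$.

Proposition~\ref{pr:upper} therefore applies with $T=d^j$. Since $j^-<\alpha$, it gives
\[
\LS=\widetilde O\bigl(d^{-2(\alpha-k)}+d^{-G(j)}+d^{-F(j^-)}\bigr).
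\]
Here $G(j)=\max\{F(j),G(j)\}\ge E$. If $j^->k$, then $F(j^-)=\max\{F(j^-),G(j^-)\}\ge E$ by the choice of $j$. If $j^-=k$, then $F(j^-)=3(\alpha-k)\ge E$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:phases}]
Consider real $j>k$. The function $G$ is strictly increasing and $2$-Lipschitz. The function $F$ is nonincreasing, and strictly decreasing for $j<\alpha$. They cross at $j_*\in(k,\alpha)$, with common value $E_0<2(\alpha-k)$. Hence $j_*$ is the unique minimizer of $\max\{F,G\}$. This gives $E\ge E_0$, with equality exactly when $j_*\in\cK$. The first degree $j\ge j_*$ in $\cK$ is at most $\min\{J,j_*+2\}$, so $E\le E_0+4$.

If $(\alpha+k)/2<j<\alpha$, then $F(j)$ and $G(j)$ are both below $2(\alpha-k)$, for every $\gamma$. If $j\le(\alpha+k)/2$, then $F(j)\ge2(\alpha-k)$. If $j\ge\alpha$ and $\gamma\ge(\alpha-k)/2$, then $G(j)\ge2(\alpha-k)$. This proves the criterion for quadratic improvement.
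\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:power}]
Put $\bar\beta=\min\{\beta,1\}$. Direct summation gives $T^{-2a\bar\beta}\lesssim\Phi(T)\lesssim T^{-2a\bar\beta}\log T$ for $T\ge2$. If $\beta\le1/2$, then $\LT\asymp\sum_jw_j\rho_j(m)\lesssim m^{-2a\beta}\log m$. Part (a) now follows from $\Lopt\gtrsim\Phi(m)$.

For (b), define
\[
T_1=m^{\frac{2a+1}{2a\bar\beta+a+1}},\qquad
T_2=m\,n^{-\frac{a+1}{a(2a+1)}},\qquad T=\max\{T_1,T_2\}\in[2,m].
\]
The increasing function $t\mapsto t^{a+1}m^{-2a-1}$ meets $t^{-2a\bar\beta}$ at $T_1$, and meets $t^{-a}n^{-1-1/a}$ at $T_2$. Consequently
\begin{equation}\label{eq:balance}
T^{a+1}m^{-2a-1}\asymp T^{-2a\bar\beta}+T^{-a}n^{-1-1/a}\asymp m^{-a}n^{-\theta}+m^{-a\mu}.
\end{equation}
For the band at scale $T$, Lemma~\ref{le:transfer}(iii) gives $r_{1\cJ}(m)\gtrsim T^{a+1}m^{-2a-1}$. Proposition~\ref{pr:lower} and \eqref{eq:balance} prove the lower bound.

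For the upper bound, observe that $T\ge T_2=m\,n^{-1/a}\,n^{1/(2a+1)}$. The hypotheses of Proposition~\ref{pr:upper} therefore hold once $n\ge(\log m)^C$ for a suitable constant $C$. That proposition and \eqref{eq:balance} give the claim. For smaller $n$, the bound $\Lopt\le\LT$ suffices.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:constant}]
Let $M$ be the common width. Since $f_n$ lies in the span of the last set of neurons, $\LS\ge\cL(M)$.

In the power-law model, put $M_*=m\,n^{(a+1)/(a(2a+1))}$. The claimed bound is $\LS\gtrsim M_*^{-a}$. If $M\le M_*$, it follows from $\cL(M)\gtrsim M^{-a}$. If $M>M_*$, put
\[
T=M_*(\delta/n)^{1/a}=\delta^{1/a}m\,n^{-1/(2a+1)}\le m,
\]
with $\delta$ from the proof of Proposition~\ref{pr:lower}. Then $T^{a+1}m^{-2a-1}\asymp M_*^{-a}$. If $T\ge2$, Case~1 of that proof and Lemma~\ref{le:transfer}(iii) give the claim. If $T<2$, then $M_*^{-a}\lesssim m^{-2a-1}\lesssim\Phi(m)\lesssim\LS$.

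In the ReLU example, $J=4$ and $\LT\asymp1/d$. If $M\le d^{4-1/(n+1)}$, then $\cL(M)\gtrsim d^{-2+1/(n+1)}$. Otherwise \eqref{eq:recursion} and \eqref{eq:retain} give
\[
y_4(n)\gtrsim d^{-n/(n+1)}y_4(0)\gtrsim d^{-2+1/(n+1)} .\qedhere
\]
\end{proof}

\end{document}
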